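# Nonsense rank correlations in selected subsamples of two random walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent random walks can be made almost perfectly rank correlated by discarding observations. We determine how many observations can be kept. Suppose the increments are centred and have a bounded density and a finite moment of order above two. Among $n$ pairs, the largest subsample with Kendall's tau at least $1-\theta$ has size of order $n^{1/2}(\log n)^{3/4}+n\theta\{\log(1/\theta)\}^{3/2}$, simultaneously for all $0\le\theta\le1/2$. The same holds for Spearman's rho at least $1-\theta^2$. The size of the largest perfectly concordant subsample does not concentrate. Both logarithmic factors are absent for independent observations. Permutation tests that allow for the selection therefore reject independent walks with probability tending to one when $\theta$ tends to zero.

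## 1 Introduction

Unrelated time series can appear strongly associated. Yule [1] demonstrated this for the Pearson correlation of random walks, and Ernst et al. [2] computed the variance of its Brownian limit. Xie and Zhu [3] showed that Spearman's rho and Kendall's tau also have nondegenerate limits, which come arbitrarily close to one with positive probability. Zhu and Xie [4] treat distance correlation.

These results concern the full sample, in which nearly perfect agreement is rare. Such agreement can always be produced by deleting observations. We ask how much of a typical sample can be retained.

The case of perfect agreement is a longest increasing subsequence problem. For independent observations with independent coordinates, the answer is asymptotic to $2n^{1/2}$ [5, 6], and García and González-López [7] base independence tests on it. Angel et al. [8] studied subsequences of a walk that increase with time. They obtained the order $n^{1/2+o(1)}$ for one walk, and bounds of orders $n^{1/3}$ and $n^{1/2+o(1)}$ for a planar lattice walk. Rank correlation ignores the order of time, so their upper bound does not apply here. We know of no earlier determination of the order for two walks, for either perfect or approximate agreement.

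The exponent $3/4$ goes back to the matching theorem of Leighton and Shor [9], which Talagrand [10] explained by chaining. It also occurs for polygons in white noise [11], curves in a Brownian potential [12] and last passage percolation with critical heavy tails [13, 14]. We borrow Talagrand's convexity argument, and the idea from [9, 11] of improving a polygon by adding thin triangles. Those environments are built from independent variables. Ours is the occupation field of a single planar path, which is strongly dependent and non-Gaussian.

We prove three results. First, we find the order of the largest subsample attaining a prescribed rank correlation, uniformly up to perfect agreement. Second, we show that the size of the largest perfectly concordant subsample stays random after normalization. Third, we show that permutation calibration fails even when it repeats the selection on every permuted sample.

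Section 2 states the main theorems, and Section 3 gives the geometric estimates behind them. Section 4 treats permutation tests, and Section 5 lists open questions. All proofs are in the Supplementary material that follows.

## 2 The largest concordant subsamples

### 2.1 Model and statistics

Let $X_t=\sum_{i\le t}\varepsilon_i$ and $Y_t=\sum_{i\le t}\eta_i$.

**Assumption 1.** The pairs $(\varepsilon_i,\eta_i)$ are independent and identically distributed, and satisfy the following conditions.

1. Their distribution has a bounded density on $\mathbb R^2$.
2. Both means are zero.
3. For some $\delta\in(0,1]$, $E|\varepsilon_1|^{2+\delta}+E|\eta_1|^{2+\delta}<\infty$.

This covers independent walks with the Gaussian, Student $t_3$ and centred exponential increments simulated in [3]. It also allows the two walks to be dependent.

For $S\subseteq\{1,\dots,n\}$, let $\widehat\tau_S$ and $\widehat\rho_S$ be Kendall's and Spearman's coefficients of the pairs $(X_t,Y_t)$, $t\in S$, with ranks computed within $S$. Both equal one when $|S|=1$. Define
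$$
M_n^\tau(\theta)=\max\{|S|:\widehat\tau_S\ge1-\theta\},\qquad M_n^\rho(\theta)=\max\{|S|:\widehat\rho_S\ge1-\theta^2\}.
$$
We write $M_n(\theta)$ for either statistic. Their common value $L_n=M_n(0)$ is the length of the longest increasing subsequence of the permutation taking the ranks of $X$ to those of $Y$.

### 2.2 A universal order of growth

Put
$$
a_n(\theta)=n^{1/2}(\log n)^{3/4}+n\theta\{\log(1/\theta)\}^{3/2},
$$
where the second term is zero at $\theta=0$.

**Theorem 1.** *Under Assumption 1, for every $\alpha>0$ there is $C<\infty$ such that, for all large $n$,*
$$
\operatorname{pr}\{C^{-1}a_n(\theta)\le M_n(\theta)\le Ca_n(\theta)\text{ for all }\theta\in[0,1/2]\}\ge1-\alpha .
$$

For a small fixed $\theta$, a fraction of order $\theta\{\log(1/\theta)\}^{3/2}$ of the data can thus be retained. Relaxing perfect agreement changes the order only when $\theta$ is much larger than $1/L_n$.

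### 2.3 Perfect concordance

**Theorem 2.** *Under Assumption 1, $E(L_n^j)$ has order $a_n(0)^j$ for every $j>0$. The variables $L_n/a_n(0)$ are tight. Every subsequential limit law has zero in its support but has no mass at zero, and is therefore nondegenerate.*

The persistent dispersion found in [3] therefore extends to $L_n$, on a different scale.

## 3 Occupation of monotone corridors

### 3.1 A geometric reduction

We rotate the scatter plot and translate it at random. Let $\xi_i=b_0(\varepsilon_i+\eta_i,\eta_i-\varepsilon_i)$, where the constant $b_0>0$ is fixed in Section S2. Given $K>0$, put $R=\lceil Kn^{1/2}\rceil$. Let $Z_0$ be uniform on $[-R/2,R/2]^2$ and independent of the increments, and set
$$
Z_t=(x_t,y_t)=Z_0+\xi_1+\dots+\xi_t,\qquad \Omega=\{Z_1,\dots,Z_n\in[-R,R)^2\}.
$$
By Donsker's theorem, $\liminf_n\operatorname{pr}(\Omega)$ is positive for every $K$ and tends to one as $K\to\infty$.

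We call $Z_1,\dots,Z_n$ the observations. Write $(x,y)\prec(x',y')$ if $x'-x>|y'-y|$, which means that both original coordinates increase. Sets $B_1,\dots,B_q$ are *ordered* if $z\prec z'$ whenever $z\in B_i$, $z'\in B_j$ and $i<j$. Ordered points lie on the graph of a 1-Lipschitz function. The largest count in a corridor around such a graph is
$$
D(w)=\sup_{f\ \text{1-Lipschitz}}\#\{1\le t\le n:|y_t-f(x_t)|\le w\}.
$$

**Lemma 1.** *(i) If $q\ge2/\theta$ ordered sets each contain at least $b$ observations, then $M_n(\theta)\ge qb$.*

*(ii) On $\Omega$, the value $M=M_n(\theta)$ satisfies $M\le12D\{96R(\theta+1/M)\}$.*

### 3.2 Upper and lower occupation bounds

Let $w_n=(\log n)^{-3/4}$. Both propositions hold under Assumption 1.

**Proposition 1.** *For every $K,\alpha>0$ there is $C$ such that, for large $n$,*
$$
\operatorname{pr}\big[\Omega,\ D(w)>CRw\{\log(2+R/w)\}^{3/2}\text{ for some }w\ge w_n\big]\le\alpha .
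$$
*Moreover, $\operatorname{pr}\{\Omega,\ D(w_n)>C_0R(\log n)^{3/4}\}\to0$ for a constant $C_0$ that does not depend on $K$.*

**Proposition 2.** *For every $\alpha>0$ there is $c>0$ such that, for large $n$, the following holds with probability at least $1-\alpha$. For every integer $q$ with $2\le q\le c\,a_n(0)$, there are $q$ ordered sets each containing at least $c\,nq^{-2}(\log q)^{3/2}$ observations.*

The exponents have a simple heuristic explanation. Bending a segment through a small slope $\beta$ can raise the square root of its occupation density by about $\beta^{1/2}$. Slopes accumulate like a martingale, so $N$ scales allow $\beta\approx N^{-1/2}$ and a total gain of $N^{3/4}$. The gain is available only where the density is already large. The main task in Proposition 2 is to keep it large along a fixed fraction of the curve at every scale.

## 4 Permutation tests and their failure

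A natural correction for selection compares $M_n(\theta)$ with its distribution when the $Y$ values are permuted uniformly. Under that distribution, $M_n(\theta)=O_p(n^{1/2}+n\theta)$, as shown in Section S6.

**Corollary 1.** *Under Assumption 1, let $\theta_n\to0$. At every fixed level, the permutation test that rejects for large $M_n(\theta_n)$ rejects with probability tending to one.*

The choice $\theta_n=0$ covers the test based on $L_n$ in [7]. The corollary also applies to $(X,-Y)$. Two independent walks are therefore declared both positively and negatively associated with probability tending to one.

## 5 Discussion

Random walks allow larger highly concordant subsamples than independent observations do, and the excess is exactly logarithmic. The order is the same for independent and dependent walks, so it gives no evidence of dependence.

We have not identified the constants or proved that $L_n/a_n(0)$ converges in distribution. It is natural to ask whether it converges to a functional of the planar Brownian path. We also do not know whether finite variance can replace the moment condition in the lower bound.

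## Supplementary material

Constants $c$ and $C$ may change from line to line and may depend on the increment law. We write $a\wedge b$ for the minimum.

### S1 Proof of Lemma 1

(i) We may assume that $b$ is an integer. Keep exactly $b$ points from each set. Discordant pairs and rank differences arise only within sets, so
$$
1-\widehat\tau_S\le\frac{2(b-1)}{qb-1}\le\frac2q,\qquad 1-\widehat\rho_S\le\frac{2(b^2-1)}{q^2b^2-1}\le\frac2{q^2}.
$$

(ii) Let $d_t$ be the difference of the two ranks of $t$ in an optimal subsample. It is at most the number of points discordant with $t$ in absolute value. Thus $\sum|d_t|\le\theta M^2/2$ in Kendall's case, while $\sum d_t^2\le\theta^2M^3/6$ in Spearman's case. Either way, at least $M/2$ points have $|d_t|\le\theta M$.

Group these points by their $X$ ranks, in consecutive blocks of length $b=\lfloor\theta M\rfloor+1$. Groups whose indices agree modulo three are ordered, and one residue class contains at least $M/6$ points. Define the width of a group as the range of $x+y$ plus the range of $x-y$. In this class the widths sum to at most $8R$. The groups wider than $w=96Rb/M$ therefore contain at most $M/12$ points.

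Pass a 1-Lipschitz graph through one point of each remaining group. All points of these groups lie within vertical distance $w$ of it, so $M/12\le D(w)$. ∎

### S2 Concentration of the occupation density

The densities of $\xi_1-\xi_2$ and $\xi_1+\xi_2$ are continuous, being convolutions of square-integrable functions. The first is positive at zero. For $b_0$ large there are therefore $\kappa\in(0,1)$ and $z_0\in\mathbb Z^2$ such that the first density is at least $\kappa$ on $[-2,2]^2$, and the second, $p_2$, is at least $\kappa$ on $z_0+[-1,1]^2$.

A *cell* is a square $[i,i+1)\times[j,j+1)$ with $i,j\in\mathbb Z$. We regard functions of cells as functions on the plane. For such a function $U$, put
$$
\|U\|_\mu^2=\int U^2\,d\mu,\qquad \mathcal E(U)=\sum_{\{v,v'\}}\{U(v)-U(v')\}^2,
$$
where the sum is over pairs of cells sharing a side. Let $\mathcal E_B$ be the sum restricted to cells in $B$.

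Let $\phi(v)$ be the square root of the number of observations in $v$, and set $\Phi(\mu)=\|\phi\|_\mu$. For a segment or polygon $A$, $\Phi(A)$ refers to the uniform probability on $A$. The next lemma is a finite-sample form of the idea of Donsker and Varadhan [15] that Dirichlet energy controls the square root of an occupation density.

**Lemma S1.** *Let $\mu_i,\nu_i$, $i\le m$, be deterministic finite measures with bounded support. Suppose that $\sum_i(\|U\|_{\mu_i}-\|U\|_{\nu_i})^2\le\Gamma\mathcal E(U)$ for all $U\ge0$. Then, for $H,\lambda>0$,*
$$
\operatorname{pr}\Big[\Omega,\ \sum_i\{\Phi(\mu_i)\wedge H-\Phi(\nu_i)\wedge H\}^2>C\Gamma\{m\log(2+H^2/\Gamma)+\lambda\}\Big]\le2e^{-\lambda}.
$$

*Proof.* Dividing the measures by $\Gamma$, we may take $\Gamma=1$. For $s>0$, put
$$
F_s(a,b)=(1-s)a^2+(1-1/s)b^2=(a-b)^2-(sa-b)^2/s .
$$
Fix $s_1,\dots,s_m>0$ and let $V(v)=(\kappa/2)\sum_i\{(1-s_i)\mu_i(v)+(1-1/s_i)\nu_i(v)\}$. The hypothesis gives $2\sum_vV(v)U(v)^2\le\kappa\mathcal E(U)$.

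For $u\in L^2(\mathbb R^2)$, let $Pu(z)=E\,u(z+\xi_1)$ and $U(v)=(\int_vu^2)^{1/2}$. The triangle inequality in $L^2(v\times v')$ gives
$$
\|u\|_2^2-\|Pu\|_2^2=\frac12\int E\{u(z+\xi_1)-u(z+\xi_2)\}^2dz\ge\kappa\mathcal E(U)\ge2\int Vu^2 .
$$
Since $1-2V\le e^{-2V}$, we obtain $\|Pu\|_2\le\|e^{-V}u\|_2$, so $Pe^V$ is a contraction. The density of $Z_0$ has $L^2$ norm $1/R$, and the indicator of $[-R,R)^2$ has norm $2R$. The Markov property yields
$$
E\Big(1_\Omega\exp\Big[\frac\kappa2\sum_iF_{s_i}\{\Phi(\mu_i),\Phi(\nu_i)\}\Big]\Big)=E\Big[1_\Omega\exp\Big\{\sum_{t=1}^nV(Z_t)\Big\}\Big]\le2. \tag{S1}
$$

We claim that for all $a,b\ge0$ some ratio $s$ of two integers in $[1,H+1]$ satisfies
$$
F_s(a,b)\ge(a\wedge H-b\wedge H)^2/2-3 .
$$
By symmetry, let $a\ge b$. If $b\ge H$, take $s=1$. Otherwise we may replace $a$ by $a\wedge H$, because $F_s$ is nondecreasing in $a$ for $s\le1$. Take $s=j/i$ with $i=\lfloor a\rfloor+1$ and $j=\lfloor b\rfloor+1$. Then $|ja-ib|\le i$, so $(sa-b)^2/s\le i/j\le2+a-b$. This proves the claim.

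Apply Markov's inequality to (S1) and sum over at most $(H+1)^{2m}$ choices of $(s_i)$. ∎

Let $B$ be a square of side $r$ made of cells. A probability measure on $B$ is *$a$-spread* if it gives mass at most $a/r$ to each column of cells.

**Lemma S2.** *If $\mu$ and $\nu$ are $a$-spread on $B$, then $(\|U\|_\mu-\|U\|_\nu)^2\le16a\,\mathcal E_B(U)$.*

*Proof.* Join cell $(i,j)$ to cell $(i',j')$ along column $i$ and then along row $j'$ of $B$. The Cauchy–Schwarz inequality gives
$$
\{U(i,j)-U(i',j')\}^2\le2r\,\mathcal E_{\text{column }i}(U)+2r\,\mathcal E_{\text{row }j'}(U).
$$
Average over $(i',j')$ uniformly and over $(i,j)$ under $\mu$. If $\bar U$ is the mean of $U$ on $B$, this gives $\|U-\bar U\|_\mu^2\le(2a+2)\mathcal E_B(U)\le4a\,\mathcal E_B(U)$. The same holds for $\nu$. ∎

### S3 Proof of Proposition 1

Let $\|g\|_*^2=\int_{-1}^1(g^2+g'^2)$. We use the theorem of Birman and Solomjak [16] that, for $0<s\le1$, the unit ball of this norm has an $s$-net in the supremum norm with at most $e^{C/s}$ elements. The next lemma is a version of Talagrand's argument [10, Chapter 4].

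**Lemma S3.** *Each 1-Lipschitz $f:[-1,1]\to[-1,1]$ can be assigned continuous functions $f_0=0,f_1,f_2,\dots$ and positive integers $\ell_1,\ell_2,\dots$ such that*
$$
\|f-f_i\|_\infty\le2^{-i},\qquad \sum_{i\le j}2^{-i}\ell_i\le Cj^{1/2}.
$$
*As $f$ varies, at most $e^{C\ell}$ triples $(i,f_{i-1},f_i)$ occur with $\ell_i=\ell$.*

*Proof.* Let $g_s(h)$ minimize $\|g\|_*$ over the closed convex set $\{g:\|g-h\|_\infty\le s\}$. The function $G(s)=\|g_s(f)\|_*^2$ is nonincreasing and at most 4.

Given $f_{i-1}$, put $s=2^{-i}$, $g=g_{s/2}(f)$ and $g^0=g_{4s}(f_{i-1})$. Then $g$ belongs to the convex set defining $g^0$, and $\|g^0-f\|_\infty\le8s$. The projection inequality gives
$$
\|g-g^0\|_*^2\le\|g\|_*^2-\|g^0\|_*^2\le G(s/2)-G(8s)=:b_i^2 .
$$
By telescoping, $\sum_ib_i^2\le16$.

Let $m_i=\lfloor2^ib_i\rfloor+1$. The $\|\cdot\|_*$ ball of radius $m_is$ about $g^0$ has an $(s/2)$-net of size $e^{Cm_i}$, which we fix as a function of $(i,f_{i-1},m_i)$. Choose $f_i$ in this net within $s/2$ of $g$, and put $\ell_i=m_1+\dots+m_i$. The counting claim follows because $\ell$ has at most $2^\ell$ compositions. Finally,
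$$
\sum_{i\le j}2^{-i}\ell_i\le2\sum_{i\le j}(b_i+2^{-i})\le8j^{1/2}+2. \qquad∎
$$

*Wide corridors.* On $\Omega$ it suffices to consider $f:[-R,R]\to[-R,R]$, and we rescale Lemma S3 accordingly. Let $w=R2^{-j}\ge1$ with $j\ge j_0$, where $j_0$ is large in terms of $K$ and $\alpha$.

Let $\mu_g$ be the uniform probability on $\{|x|\le R,\ |y-g(x)|\le4w\}$. Then $\Phi(\mu_g)\le H:=2^{j/2}/K$ for every $g$. The Cauchy–Schwarz inequality along columns gives
$$
(\|U\|_{\mu_g}-\|U\|_{\mu_h})^2\le\frac{\|g-h\|_\infty+1}{2R}\,\mathcal E(U).
$$
For the pair $(f_{i-1},f_i)$ with $i\le j$, the coefficient is at most $2^{1-i}$. Apply Lemma S1 with $m=1$ and $\lambda=C\ell_i+j$, and sum over all triples. On $\Omega$, outside an event of probability $Ce^{-j}$,
$$
|\Phi(\mu_{f_i})-\Phi(\mu_{f_{i-1}})|\le C\{2^{-i}(\ell_i+j)\}^{1/2}\qquad\text{for all }f\text{ and }i\le j .
$$

Comparing $\mu_0$ with the uniform law on $[-R,R)^2$ by Lemmas S1 and S2 similarly gives $\Phi(\mu_0)\le1/K+Cj^{1/2}$. Summing over $i$ and using the Cauchy–Schwarz inequality, we obtain $\Phi(\mu_{f_j})\le Cj^{3/4}$.

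Every cell containing an observation within vertical distance $w$ of $f$ lies in the support of $\mu_{f_j}$, which has area $16Rw$. Hence
$$
D(w)\le CRw\,j^{3/2}, \tag{S2}
$$
with $C$ independent of $K$. The exceptional probabilities sum to at most $\alpha/2$ over $j\ge j_0$. Monotonicity handles intermediate widths, and the bound $D\le n$ handles $w>R2^{-j_0}$.

*Narrow corridors.* Let $w\in[w_n,1]$ be a power of two. The functions under consideration have a $w$-net of $e^{CR/w}$ Lipschitz functions of the same kind. Fix $f$ in this net, and let $A$ and $A'$ be its corridors of half-widths $2w$ and $1$.

Since $\xi_1$ has a bounded density, $p_2(z)\le C\operatorname{pr}(2|\xi_1|\ge|z|)$. Thus $p_2(z)\le\bar p(z')$ whenever $|z-z'|\le3$, where $\bar p(z)=C\operatorname{pr}(2|\xi_1|\ge|z|-3)$ is integrable on the plane. Writing $\pi_t=\int_Ap_2(z-Z_t)\,dz$, we get
$$
\sum_{t=1}^n\pi_t\le2w\int\bar p(z)\,\#\{1\le t\le n:Z_t\in A'-z\}\,dz\le CwD(1).
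$$
Along the times $t$ of either parity, the exponential of the partial sums of $1_A(Z_{t+2})-2\pi_t$ is a supermartingale. A union bound over the net and over $w$ shows that, on $\Omega$ and outside an event of probability $o(1)$,
$$
D(w)\le2+CwD(1)+CR/w\le CRw(\log n)^{3/2}.
$$
The last step uses (S2) at the largest $j$, and $w\ge w_n$. The constant does not depend on $K$. Both assertions follow by monotonicity. ∎

### S4 Polygonal curves

We choose constants in the following order. First $K\ge1$ makes $\operatorname{pr}(\Omega)$ close to one. Next an even integer $Q\ge4$ is fixed in (E4) below, depending only on the increment law. Then $k_0$ is taken large, and finally $n$ is taken large. In this section and in the proof of Lemma S5, $c$ and $C$ may depend on $K$ and $Q$ but not on $k_0$.

*Curves.* Put $N_*=\lfloor\log_Qn^{1/2}\rfloor$, $r_k=Q^{N_*-k}$ and $\gamma=\delta/100$. The intervals $[ir_k,(i+1)r_k)$ have *level* $k$. Fix an integer target $N$ with $4k_0/\gamma\le N\le N_*$, and set
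$$
\beta_k=\max(k^{-0.6},N^{-1/2})\quad(k_0\le k<\gamma N),\qquad \beta_k=0\quad(\gamma N\le k\le N).
$$
Then $\beta_k\le k^{-1/2}$ and $\sum_k\beta_k^2\le0.02$.

A curve of level $k_0$ is the bottom edge of a square of the grid $r_{k_0}\mathbb Z^2$ that meets $[-R,R)^2$. A curve of level $k+1$ is obtained from a curve $f$ of level $k$ by adding the tent $\beta_k\operatorname{dist}(x,J^c)$ on some of the level-$k$ intervals $J$ where $|f'|\le1/3$. All slopes are therefore at most $1/2$ in absolute value.

Over a level-$k$ interval $J$, a level-$k$ curve is a *segment* $e$. Its *roof* $e^+$ is the graph obtained by adding the tent. We identify $e$ and $e^+$ with the probability measures on them under which $x$ is uniform on $J$.

All targets $N\ge k^2$ give the same sequence $\beta_{k_0},\dots,\beta_k$. Over all targets, the number of ways to choose this sequence and construct a level-$k$ segment is at most
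$$
Ck^2Q^{2k_0}(2Q)^{k-k_0}\le Q^{3k}.
$$
A *window* of size $m=Q^j$, with $0\le j\le k-k_0$, is the restriction of a level-$k$ curve to an interval of level $k-j$. It involves at most $m/(Q-1)$ further choices of tents. The number of windows of level $k$ and size $m$ is thus at most
$$
Q^{3k}\,2^{m/(Q-1)}. \tag{S3}
$$

*A test function.* Let $e$ be a segment of $f$ with $\beta=\beta_k>0$ and $r=r_k$. Measure $x$ from the left end of $J$. In the coordinates $(x,y-f(x))$, let $A$ be the triangle with vertices $(0,0)$, $(r,0)$ and $(r/4,r/4)$.

Joining these vertices to the apex $(r/2,\beta r/2)$ of the roof cuts $A$ into triangles $A_0,A_1,A_2$, where $A_0$ lies between $e$ and $e^+$. The areas are $|A_0|=\beta r^2/4$ and $|A|=r^2/8$. Let $u$ be continuous, zero outside $A$, affine on each $A_i$, and equal to $y-f(x)$ on $A_0$. Then $|\nabla u|\le C\beta$ on $A_1\cup A_2$.

Let $\Sigma$ be the covariance matrix of $\xi_1$, which is nonsingular, and let $\mathcal A=\frac12\operatorname{div}(\Sigma\nabla)$. The distribution $\mathcal Au$ is a signed measure of total mass zero on the six edges. On an edge of slope $a$, its density with respect to $dx$ is $\frac12(-a,1)\Sigma$ applied to the upward jump of $\nabla u$. This density is a number $\sigma\in[c,C]$ on $e$, is $-\sigma+O(\beta)$ on $e^+$, and is $O(\beta)$ elsewhere. Therefore
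$$
\mathcal Au=\sigma r(e-e^+)+\zeta(\nu^+-\nu^-),\qquad0\le\zeta\le C\beta r, \tag{S4}
$$
where $\nu^\pm$ are mixtures of the uniform laws on the six edges.

Let $\omega=Q^{\lfloor(1-\delta/4)N_*\rfloor}$, which has order $n^{1/2-\delta/8}$. Let $\psi$ be a fixed smooth probability density on the unit disc, rescaled to radius $\omega$. Segments with $\beta>0$ have $r\ge cn^{(1-\gamma)/2}$, so $\omega/r$ is polynomially small in $n$. There are at most $Cn^{3\gamma/2}$ such segments.

*Companions.* For a level-$k$ segment $e$, let $y_e$ be the integer part of the height of its left end. Put $B_e=J\times[y_e,y_e+r_k)$. The *companions* of $e$ are the following probability measures:

- the roof $e^+$ and the uniform law on $B_e$;
- if $k<N_*$, the $2Q$ pieces of $e$ and $e^+$ over intervals of level $k+1$;
- if $\beta_k>0$, the uniform laws on $A_0$ and $A$, and $\nu^\pm*\psi$.

These measures and $e$ are $5Q$-spread on the concentric fivefold enlargement of $B_e$. Define
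$$
\Delta_e=\max_{\mu\text{ a companion}}|\Phi(\mu)\wedge k^2-\Phi(e)\wedge k^2|.
$$

We need four events, each holding simultaneously for all targets. The probability that $\Omega$ holds and one of them fails is arbitrarily small when $k_0$, and then $n$, are large.

**(E1)** *Some level-$k_0$ segment $e$ has $k_0^{0.9}\le\Phi(B_e)\le k_0^{1.1}$.*

Dembo et al. [17] proved that the largest time spent in a disc of radius $s$ by standard planar Brownian motion on $[0,1]$ is almost surely asymptotic to $2s^2(\log s)^2$ as $s\to0$. Up to constant factors, a linear change of variables and a covering argument give the same order for covariance $\Sigma$ and the squares of any grid of mesh $s$. Here $s=r_{k_0}/n^{1/2}\in(Q^{-k_0-1},Q^{-k_0}]$. By Donsker's theorem, $\max_e\Phi(B_e)\in[ck_0,Ck_0]$ with probability close to one.

**(E2)** *Every window of level $k$ and size $m$ has $\sum_e\Delta_e^2\le C(m\log k+k)$.*

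The enlarged squares of a window overlap at most five times. For each type of companion, Lemma S2 therefore gives the hypothesis of Lemma S1 with $\Gamma=C$. Take $H=k^2$ and $\lambda=m+Ck$, and sum using (S3). The failure probability is at most $C\sum_{k\ge k_0}ke^{-k}$.

**(E3)** *Every segment with $\beta>0$ satisfies*

1. *$\big|\#\{1\le t\le n:Z_t\in B\}-|B|\,\Phi(B)^2\big|\le r^2$ for $B=A_0$ and $B=A$;*
2. *$|\Phi(\mu*\psi)-\Phi(\mu)|\le N_*^{-2}$ for $\mu=e$ and $\mu=e^+$;*
3. *$\big|\sum_{t=1}^n\nabla u(Z_t)\cdot\xi_{t+1}+\int\phi^2\,\mathcal A(u*\psi)\big|\le r$.*

The density of every $Z_t$ is at most $R^{-2}\le1/n$. The first difference is bounded by the number of observations in cells meeting $\partial B$, whose mean is at most $Cr$. The first bound thus fails with probability at most $C/r$.

For the second, cut $\mu$ into $r/\omega$ pieces of horizontal length $\omega$. Each normalized piece and its convolution with $\psi$ are 5-spread on a square of side $5\omega$. Lemma S2 and the triangle inequality in $\ell^2$ give
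$$
(\|U\|_\mu-\|U\|_{\mu*\psi})^2\le C(\omega/r)\mathcal E(U).
$$
Lemma S1 with $H=n^{1/2}$ and $\lambda=\log n$ bounds the failure probability by $2/n$ for each $\mu$.

For the third, put $\tilde u=u*\psi$. Its derivatives of orders $j=1,2,3$ are bounded by $C\omega^{1-j}$. Let
$$
W_t=\tilde u(Z_{t+1})-\tilde u(Z_t)-\nabla\tilde u(Z_t)\cdot\xi_{t+1}.
$$
Taylor's formula and the moment assumption give
$$
E(W_t^2)\le C\omega^{-\delta},\qquad|E(W_t\mid Z_0,\dots,Z_t)-\mathcal A\tilde u(Z_t)|\le C\omega^{-1-\delta}.
$$
Replacing $\sum_t\mathcal A\tilde u(Z_t)$ by $\int\phi^2\mathcal A\tilde u$ costs at most $Cn\omega^{-2}$. The gradients of $u$ and $\tilde u$ agree outside a set of area $Cr\omega$, so exchanging them in the martingale costs $C(r\omega)^{1/2}$ in $L^2$.

The expression inside the absolute value in the third bound thus differs from $\tilde u(Z_{n+1})-\tilde u(Z_1)$ by a variable with $L^1$ norm at most
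$$
C\{n^{1/2}\omega^{-\delta/2}+n\omega^{-1-\delta}+(r\omega)^{1/2}\}\le Cn^{1/2-\delta/16}.
$$
Also $0\le\tilde u\le r/2$. Markov's inequality and a sum over segments bound the total failure probability by $Cn^{2\gamma-\delta/16}=o(1)$.

For the last event, list the increments $\xi_{t+1}$ with $1\le t\le n$ and $Z_t\in A_i$, and continue the list with independent copies of $\xi_1$. Let $S_i(l)$ be the sum of its first $l$ terms. Lists belonging to disjoint deterministic sets are independent sequences of independent copies of $\xi_1$. Indeed, the walk can be generated by reading each step from the list for its current position.

For an integer $h\ge1$, put $v=\beta r^2h^2$. Call $e$ *$h$-favourable* if
$$
\nabla u|_{A_0}\cdot S_0(l)\ge3v^{1/2}\quad(v/20\le l\le v),\qquad\big|\nabla u|_{A_i}\cdot S_i(l)\big|\le v^{1/2}\quad(l\le r^2h^2,\ i=1,2).
$$
On $A_0$ we have $\nabla u=(-f',1)$ with $|f'|\le1/2$, and $v\to\infty$ uniformly. By Donsker's theorem, the first condition has probability at least $5p$, where $p>0$ depends only on $\Sigma$. By Kolmogorov's inequality, the second fails with probability at most $C\beta\le p$. The segments of a fixed window are therefore favourable independently, each with probability at least $4p$.

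Let $j_k$ be the least integer with $Q^{j_k}\ge k^2$.

**(E4)** *For $2k_0\le k<\gamma N$ and every integer $1\le h\le k^2$, each window of level $k$ and size $m=Q^{j_k}$ contains at least $2pm$ segments that are $h$-favourable.*

Chernoff's bound gives failure probability at most $e^{-pm/2}$ for one window and one $h$. Fix $Q$ so that $2^{1/(Q-1)}\le e^{p/4}$. By (S3), the total failure probability is at most $\sum_{k\ge k_0}k^2Q^{3k}e^{-pk^2/4}$.

**Lemma S4.** *Assume (E3), and let $e$ be a level-$k$ segment with $\beta_k>0$. Suppose that $e$ is $h$-favourable, where $k^{0.6}/2\le h\le k^2$. Suppose also that the values of $\Phi$ at $e$ and its companions lie in $[h/2,3h/2]$ and are within $k^{0.1}$ of $\Phi(e)$. Then $\Phi(e^+)-\Phi(e)\ge c_0\beta_k^{1/2}$, where $c_0>0$ depends only on $\Sigma$.*

*Proof.* The number $\beta h^2\ge k^{0.6}/4$ is large. By the first part of (E3), $A_0$ contains between $v/20$ and $v$ observations, and $A$ contains at most $r^2h^2$. Since $e$ is favourable,
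$$
\sum_{t=1}^n\nabla u(Z_t)\cdot\xi_{t+1}\ge v^{1/2}=\beta^{1/2}rh .
$$
Equation (S4) and the other two parts of (E3) give
$$
\sigma r\{\Phi(e^+)^2-\Phi(e)^2\}\ge\beta^{1/2}rh-Cr-C\beta rhk^{0.1}\ge\beta^{1/2}rh/2,
$$
where we used $\beta^{1/2}\le k^{-1/4}$. Divide by $\sigma r\{\Phi(e^+)+\Phi(e)\}\le3\sigma rh$. ∎

### S5 Proof of Proposition 2

**Lemma S5.** *On (E1)–(E4), for each target $N$ there is a curve of level $N$ such that at least half of its segments satisfy $\Phi(B_e)\ge cN^{3/4}$.*

*Proof.* Start from the segment in (E1). At each level, replace $e$ by $e^+$ exactly when this is allowed and $\Phi(e^+)>\Phi(e)$.

Taking $m=1$ in (E2) gives $\Delta_e\le k^{0.55}$. The initial segment therefore has $k_0^{0.8}\le\Phi(e)\le k_0^2/2$. By induction, every descendant at level $k$ has $\Phi(e)\le k^2/2$, and the truncation in $\Delta_e$ has no effect.

Hold the walk fixed and choose $x$ uniformly from the initial interval. Write $\mathbf E$ for expectation over $x$, and let $\mathcal G_k$ be generated by the level-$k$ intervals. All probabilities in this proof refer to $x$.

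Let $e_k$ be the level-$k$ segment above $x$, and put $\Phi_k=\Phi(e_k)$. Let $g_k=\Phi(e_k^+)-\Phi_k$ if the roof is chosen, and $g_k=0$ otherwise. Put $d_k=\Phi_{k+1}-\Phi_k-g_k$, so that $|d_k|\le2\Delta_{e_k}$. Call level $k$ *bad* if $\Phi_k<k^{0.6}$ or the absolute slope of $e_k$ exceeds $1/3$. Let $T$ be the first bad level, with $T=\infty$ if there is none.

*Slopes.* Since $Q$ is even, the slopes of $e_k$ form a martingale with increments bounded by $\beta_k$. They leave $[-1/3,1/3]$ with probability at most $9\sum\beta_k^2\le0.18$.

*Fluctuations.* The quantity $\Phi(\mu)^2$ is linear in $\mu$, so $\mathbf E(\Phi_{k+1}^2\mid\mathcal G_k)=(\Phi_k+g_k)^2$. On $\{k<T\}$ this gives
$$
|\mathbf E(d_k\mid\mathcal G_k)|=\frac{\mathbf E(d_k^2\mid\mathcal G_k)}{2(\Phi_k+g_k)}\le k^{-0.6}\,\mathbf E(d_k^2\mid\mathcal G_k).
$$
Applying (E2) to the whole curve gives $\mathbf E(d_k^2)\le C(\log k+kQ^{k_0-k})$. Doob's inequality then yields, for $l\ge k_0$,
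$$
\mathbf E\max_{k\le l\wedge N}\Big|\sum_{k_0\le j<k\wedge T}d_j\Big|\le C(l\log l)^{1/2}+Cl^{0.4}\log l .
$$
Apply Markov's inequality at $l=2^ik_0$ and sum over $i$. With probability at least $0.9$,
$$
\Big|\sum_{k_0\le j<k}d_j\Big|\le k^{0.6}\qquad\text{for all }k\le N\wedge T. \tag{S5}
$$

*Gains.* For $2k_0\le k<\gamma N$, let $\chi_k$ be the indicator that level $k$ is bad or $g_k\ge c_0\beta_k^{1/2}$. We claim that
$$
\mathbf E(\chi_k\mid\mathcal G_{k-j_k})\ge p. \tag{S6}
$$
Consider a window of size $m=Q^{j_k}$. If $\Phi_k<k^{0.6}$ throughout it, the claim is immediate. Otherwise let $h$ be the integer part of the maximum of $\Phi_k$ on the window.

On this window $\Phi_k$ varies by at most $2j_kk^{0.55}=o(k^{0.6})$. All its segments and their companions therefore have $\Phi\in[h/2,3h/2]$. By (E4), at least $2pm$ segments are $h$-favourable. By (E2), at most $Cmk^{-0.2}\log k\le pm$ have $\Delta_e>k^{0.1}$. Lemma S4 thus applies to at least $pm$ segments. Each of them is either too steep or receives the required gain, which proves (S6).

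The variable $\chi_k-\mathbf E(\chi_k\mid\mathcal G_{k-j_k})$ is $\mathcal G_k$-measurable. Two such variables, with indices $k<k'$, are uncorrelated when $k'-k\ge j_{k'}$. By Chebyshev's inequality, the bound
$$
\sum_{l\le k<2l}\chi_k\ge pl/2 \tag{S7}
$$
fails with probability at most $Cl^{-1}\log l$. With probability at least $0.9$, it holds for all $l=2^ik_0$ with $i\ge1$ and $2l\le\gamma N$.

*Survival.* With probability at least $0.6$, the slopes stay in $[-1/3,1/3]$ and both (S5) and (S7) hold. Suppose this happens, and let $4k_0\le k\le N\wedge T$. Choose $l$ in (S7) with $2l\le k\wedge\gamma N<4l$, so that $l\ge\gamma k/4$. No level in $[l,2l)$ is bad, and hence
$$
\sum_{j<k}g_j\ge c\max(k^{0.7},kN^{-1/4}).
$$
Consequently, for every $k_0\le k\le N\wedge T$,
$$
\Phi_k\ge k_0^{0.8}-k^{0.6}+c\,1\{k\ge4k_0\}\max(k^{0.7},kN^{-1/4}).
$$
For large $k_0$ the right side always exceeds $k^{0.6}$, so $T=\infty$. Taking $k=N$ and using $\Delta_{e_N}\le N^{0.55}$ proves the lemma. ∎

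From now on, constants may also depend on $k_0$.

*Sets no smaller than a cell.* Along a curve of level $N$, the squares $B_e$ are ordered whenever their left edges are at least $8r_N$ apart. Lemma S5 thus provides at least $c_1Q^N$ ordered squares, where $c_1=Q^{-k_0}/16$. Each contains $r_N^2\Phi(B_e)^2\ge cnQ^{-2N}N^{3/2}$ observations.

If $2\le q\le c_1Q^{N_*}$, take the least target with $c_1Q^N\ge q$. Then $Q^N$ has order $q$, which proves the proposition in this range.

*Sets smaller than a cell.* For $N=N_*$ the squares are cells. Take $m=\lfloor cn^{1/2}\rfloor$ and $s=\lfloor c(\log n)^{3/2}\rfloor$ with $c$ small. For one of the two parities, there are $m$ ordered cells, each visited at least $s$ times at times $t\le n-2$ of that parity.

Fix a parity. From any point of a cell $v$, the two-step transition law dominates $\kappa$ times the uniform law on $v+z_0$. We can therefore generate the two-step chain by attaching independent marks to the cells. Each mark of $v$ is a uniform point of $v+z_0$ with probability $\kappa$, and is blank otherwise. At its $j$th visit to $v$, the chain moves to the $j$th mark, or uses the residual transition law if that mark is blank.

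Given $q>c_1Q^{N_*}$, let $l=\lceil4q/m\rceil$. Along the bottom edge of each cell $v+z_0$, place $l$ squares of side $1/(3l)$ at spacing $1/l$. These squares are ordered. Each receives a binomial number of the first $s$ marks of $v$, with mean
$$
\lambda=\kappa s/(9l^2)\ge cnq^{-2}(\log n)^{3/2}.
$$
Call $v$ *deficient* if more than half of these squares receive fewer than $\lambda/2$ marks. By the inequalities of Chebyshev and Markov, this has probability at most $8/\lambda$, independently over cells.

An ordered family of cells in $[-R,R)^2$ is determined by the two sets of values of $i+j$ and $i-j$ at its lower left corners. There are thus at most $4^{4R+1}$ such families. The probability that some family of $m$ cells has at least $m/2$ deficient members is at most
$$
4^{4R+1}\,2^m(8/\lambda)^{m/2}.
$$
This is at most $e^{-m}$ once $\lambda$ exceeds a large constant, which holds if $q\le c\,a_n(0)$ with $c$ small. Sum over $q$ and both parities. Outside an event of probability $o(1)$, we obtain at least $ml/4\ge q$ ordered squares, each containing at least $\lambda/2$ observations. ∎

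### S6 Proofs of the main results

*Proof of Theorem 1.* Choose $K$ so that $\operatorname{pr}(\Omega)$ is close to one. If $M_n(\theta)\le a_n(0)$, the upper bound is immediate. Otherwise Lemma 1(ii) gives
$$
M_n(\theta)\le12D\{C\max(n^{1/2}\theta,w_n)\}.
$$
Proposition 1 bounds this by $Ca_n(\theta)$, simultaneously in $\theta$.

For the lower bound, let $q_*$ be the largest integer allowed in Proposition 2. Taking one observation from each of $q_*$ ordered sets gives $M_n(\theta)\ge L_n\ge q_*\ge c\,a_n(0)$. This suffices when $\theta<2/q_*$, because then $a_n(\theta)\le Ca_n(0)$. Otherwise take $q=\lceil2/\theta\rceil$. Lemma 1(i) gives $M_n(\theta)\ge cn\theta\{\log(1/\theta)\}^{3/2}$, and the two lower bounds combine. ∎

*Proof of Theorem 2.* Theorem 1 gives tightness, the absence of mass at zero and the lower moment bounds.

For the upper moment bounds we use an argument of Angel et al. [8]. Cut time whenever the observations since the previous cut first contain $l$ ordered points. The gaps between cuts are independent and identically distributed, and $L_n\ge il$ forces $i$ cuts by time $n$. Hence
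$$
\operatorname{pr}(L_n\ge il)\le\operatorname{pr}(L_n\ge l)^i .
$$
With $l=\lceil Ca_n(0)\rceil$, this is at most $2^{-i}$, which bounds all moments.

Finally, $L_n\le D(w_n)$. The second assertion of Proposition 1 gives, for every $K>0$,
$$
\liminf_n\operatorname{pr}\{L_n\le2C_0Ka_n(0)\}\ge\liminf_n\operatorname{pr}(\Omega)>0 .
$$
Zero therefore belongs to the support of every limit law. ∎

*Proof of Corollary 1.* The permutation distribution is that of $n$ independent uniform points in $\{|x|+|y|<R\}$, with $R=\lceil n^{1/2}\rceil$. Lemma 1 is deterministic and applies to these points.

For $w\ge1$, the count in a fixed corridor of half-width $2w$ is binomial with mean at most $4Rw$. Chernoff's bound and a net of size $e^{CR/w}$ give $D(w)\le CRw$ with probability tending to one. Take $w=96R(\theta_n+n^{-1/2})$. By Lemma 1(ii), the critical value is $O(n^{1/2}+n\theta_n)$. This is $o\{a_n(\theta_n)\}$ because $\theta_n\to0$, and Theorem 1 completes the proof. ∎

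## References

1. G. U. Yule. Why do we sometimes get nonsense-correlations between time-series? *J. Roy. Statist. Soc.* 89, 1926.
2. P. A. Ernst, L. A. Shepp and A. J. Wyner. Yule's "nonsense correlation" solved! *Ann. Statist.* 45, 2017.
3. Z. Xie and L. Zhu. Nonsense rank correlations between independent random walks. arXiv:2611.20572, 2026.
4. L. Zhu and Z. Xie. Nonsense nonlinear correlations between independent random walks. arXiv:2611.16614, 2026.
5. A. M. Vershik and S. V. Kerov. Asymptotic behavior of the Plancherel measure of the symmetric group and the limit form of Young tableaux. *Dokl. Akad. Nauk SSSR* 233, 1977.
6. B. F. Logan and L. A. Shepp. A variational problem for random Young tableaux. *Adv. Math.* 26, 1977.
7. J. E. García and V. A. González-López. Independence tests for continuous random variables based on the longest increasing subsequence. *J. Multivariate Anal.* 127, 2014.
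8. O. Angel, R. Balka and Y. Peres. Increasing subsequences of random walks. *Math. Proc. Cambridge Philos. Soc.* 163, 2017.
9. T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 1989.
10. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
11. J. Ding and M. Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.* 172, 2023.
12. F. Otto and M. Palmieri. Quantitative homogenization of the maximal action of curves in a Brownian potential. arXiv:2604.27519, 2026.
13. S. Ganguly, V. Ginsburg and K. Nam. Last passage percolation in hierarchical environments. arXiv:2411.08018, 2024.
14. J. Baslingker, D. Spivak and B. Virág. The shape function of last passage percolation up to constants. arXiv:2611.24319, 2026.
15. M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28, 1975.
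16. M. Sh. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* 2, 1967.
17. A. Dembo, Y. Peres, J. Rosen and O. Zeitouni. Thick points for planar Brownian motion and the Erdős–Taylor conjecture on random walk. *Acta Math.* 186, 2001.
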